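# Attainable accuracy of the conjugate gradient algorithm: forward stability without backward stability in the standard round-off model

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. The algorithms
3. Round-off error analysis of one step
4. The length of the path
5. The accuracy of $x_i$
6. Final comments

## Abstract

We analyse the conjugate gradient algorithm with recursive residuals, started at $x_0=0$, for a positive definite system $Ax=b$ of order $n$ and condition number $\kappa$. Let $\varepsilon$ be the machine precision and $\xi=\varepsilon(C_1+C_2+1)$, where $C_1,C_2$ are the error constants of matrix-vector and inner products. Let $N\le\min(n,1+\log_2\kappa)$ be the number of octaves that contain an eigenvalue, and let $c$ denote a small absolute constant. Underflow and overflow are ignored.

For the usual coefficients and a computable stopping test we prove forward stability: if $\xi\kappa\sqrt N\le c$, the relative error is $O((\xi\sqrt N+\varepsilon n)\kappa)$. Backward stability fails in the round-off model. For $C_1\ge1$ and infinitely many $n$, the model allows every iterate to have backward error at least $2^{c\sqrt n}\varepsilon$, although $\varepsilon=\kappa^{-6}$. If only the iterates are accumulated in double length and $\xi\kappa\log(2\kappa)\le c$, a residual test gives backward error $O(\xi\sqrt N)$. The factor $\sqrt N$ is sharp in the model.

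For the variant studied by Bollen, and $\xi\kappa^2\le c$, we reduce the term $\kappa^2$ in his bound for the natural relative error to $\kappa^{3/2}$ for an arbitrary first direction, and to $\kappa$ for the usual one. Both exponents are sharp in the model. His term $\varepsilon\kappa^{3/2}\log(1/\varepsilon)$ remains, unless the iterates are accumulated in double length.

AMS classification: 65G50, 65F10.

## 1. Introduction

### 1.1. Introduction

Let $A$ be symmetric positive definite and $\hat x=A^{-1}b$. The conjugate gradient algorithm [7] updates its residuals by a recursion, so the difference between the recursive and the true residual is never corrected. This limits the accuracy of the iterates $x_i$.

Bollen [2] analysed one variant, which we call iscg if the first direction $p_0$ is arbitrary and cg if $p_0=r_0$. Under the condition $424\varepsilon(C_1+2C_2+8)\kappa^2\le1$ he proved that the recursive residuals tend to zero and that, for $x_0=0$ and all large $i$,

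$$\frac{\|\hat x-x_i\|_A}{\|\hat x\|_A}\le6\varepsilon\{(119\log(1/\varepsilon)+17\beta)\kappa^{3/2}+25(C_1+3)\kappa^2\},\tag{1.1}$$

where $\beta$ is the base of the arithmetic. The left-hand side is the *natural relative error*. He left open whether the factor $\kappa^2$ is realistic.

Later estimates, by Greenbaum [5] and by Bake, Carson and Ma [1], concern the variant in common use, which we call hs. They contain the number of iterations as a factor, and under round-off this number need not be polynomial in $n$. They therefore do not decide stability in the sense used for direct methods.

In that sense an algorithm is *forward stable* if, for some polynomial $P$, its result $x$ satisfies $\|\hat x-x\|\le P(n)\varepsilon\kappa\|\hat x\|$ whenever $P(n)\varepsilon\kappa\le1$. It is *backward stable* if the backward error $\|b-Ax\|/(\|A\|\|x\|)$ is at most $P(n)\varepsilon$. Here $C_1,C_2$ are supposed to be polynomially bounded in $n$.

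We prove the following for $x_0=0$. The lower bounds refer to the round-off model of section 1.3.

1. **hs is forward stable.** If $\xi\kappa\sqrt N\le c$, a computable test stops hs at an index $m$ with
$$\frac{\|\hat x-x_m\|}{\|\hat x\|}\le C(\xi\sqrt N+\varepsilon n)\kappa,\qquad\frac{\|\hat x-x_m\|_A}{\|\hat x\|_A}\le C\big(\xi+\varepsilon\log(1/\xi)\big)\kappa$$
(Theorem 5.2). Compared with (1.1), both the hypothesis and the bound contain $\kappa$ in place of $\kappa^2$.

2. **Neither hs nor cg is backward stable in the model**, whatever the stopping rule, if $C_1\ge1$ (Theorem 5.6).

3. **The summation of the iterates is responsible.** If that sum alone is formed in double length and $\xi\kappa\log(2\kappa)\le c$, then hs with a residual test has backward error at most $C\xi\sqrt N$ (Theorem 5.2). The factor $\sqrt N$ cannot be lowered (Theorem 5.4).

4. **The factor $\kappa^2$ in (1.1) is not realistic.** If $\xi\kappa^2\le c$, it can be replaced by $\kappa^{3/2}$ for iscg and by $\kappa$ for cg (Theorem 5.3), and by no smaller powers (Theorem 5.4 and Remark 5.5).

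The upper bounds rest on an estimate for the length $\sum\|a_ip_i\|$ of the computed path. For hs and cg it is $O(\sqrt N\|\hat x\|)$, however many steps are needed and although global orthogonality is lost.

### 1.2. Summary

Chapter 2 defines the algorithms and quotes two estimates from [2]. Chapter 3 derives three relations between consecutive computed vectors. Chapter 4 shows that these relations bound the length of the path. Chapter 5 turns this into error bounds and gives the lower bounds. Chapter 6 compares the results with earlier work and lists their restrictions.

### 1.3. Preliminaries on rounding errors

We use the model of [2]. Every quotient, and every component of a vector sum or scalar multiple, has relative error at most $\varepsilon$, measured against the exact or the computed value. Further,

$$fl(Ax)=(A+\delta A)x,\quad\|\delta A\|\le\varepsilon C_1\|A\|,\qquad fl((x,y))=((I+D)x,y),\quad\|D\|\le\varepsilon C_2,$$

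with $D$ diagonal. Underflow and overflow are ignored.

The addition in $x_{i+1}=fl(x_i+fl(a_ip_i))$ may have its own precision $\varepsilon'\le\varepsilon$. *Ordinary accumulation* means $\varepsilon'=\varepsilon$, and *double length* means $\varepsilon'\le\varepsilon^2$. This addition is rounded to nearest, so its error in any component is also at most the modulus of that component of the increment.

A *run* is any computation compatible with these rules. Our upper bounds hold for all runs, and our lower bounds exhibit particular runs.

### 1.4. Notations and conventions

Norms are Euclidean or spectral, $\|v\|_A=(v,Av)^{1/2}$, and

$$\eta=\varepsilon(C_1+1),\qquad\xi=\varepsilon(C_1+C_2+1),\qquad\theta=\xi\kappa.$$

$N$ is the number of intervals $(2^{-j-1}\|A\|,2^{-j}\|A\|]$ that contain an eigenvalue.

$C$ and $c$ are positive absolute constants that may change from line to line. In a hypothesis, $c$ is sufficiently small. $O(t)$ is a scalar or vector of norm at most $Ct$; no higher-order terms are neglected. Quantities with a negative index are zero.

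The model is invariant under scaling, so we take $\|A\|=1$ except in Theorem 5.4 and in formulas that display $\|A\|$. Then

$$\|Av\|\le\|v\|_A\le\|v\|\le\sqrt\kappa\,\|v\|_A.$$

## 2. The algorithms

### 2.1. The iscg, cg and hs algorithms

Start with $x_0=0$ and $r_0=b\ne0$. Step $i$ computes $q_i=Ap_i$ and $\delta_i=(p_i,q_i)$ once, and then

$$x_{i+1}=x_i+a_ip_i,\qquad r_{i+1}=r_i-a_iq_i,\qquad p_{i+1}=r_{i+1}+b_ip_i.$$

| algorithm | $p_0$ | $a_i$ | $b_i$ |
|---|---|---|---|
| iscg | arbitrary, nonzero | $(r_i,p_i)/\delta_i$ | $-(r_{i+1},q_i)/\delta_i$ |
| cg | $r_0$ | $(r_i,p_i)/\delta_i$ | $-(r_{i+1},q_i)/\delta_i$ |
| hs | $r_0$ | $(r_i,r_i)/\delta_i$ | $(r_{i+1},r_{i+1})/(r_i,r_i)$ |

From now on these symbols denote the computed quantities. If $r_i=0$, the algorithm ends and all later steps are zero. For iscg and cg we assume, as in [2], that $p_i\ne0$ while $r_i\ne0$. For hs this will be proved.

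The following are defined exactly in terms of the computed quantities:

$$e_i=A^{-1}r_i,\quad E_i=(r_i,e_i),\quad\rho_i=\|r_i\|^2,\quad\Delta_i=\|a_ip_i\|,\quad\Lambda_k=\sum_{i<k}(\Delta_i+\|r_i\|).$$

Thus $e_0=\hat x$, $\rho_i\le E_i\le\kappa\rho_i$ and $E_i\le\|e_i\|^2\le\kappa E_i$. For $r_i\ne0$ we also put

$$u_i=p_i/\rho_i,\qquad\pi_i=(r_i,u_i),\qquad w_i=a_i\rho_i,\qquad\alpha_i=1-E_{i+1}/E_i,$$

$$y_i=E_ir_i/\rho_i,\quad h_i=\|y_i\|^2=(e_i,y_i),\qquad z_i=E_iu_i,\quad s_i=\|z_i\|,\quad\ell_i=\alpha_is_i.$$

In exact arithmetic $y_i$ and $z_i$ are the orthogonal projections of the error on the lines through $r_i$ and $p_i$ (for cg and hs). Karimi and Vavasis [8] use the point $x_i+z_i$ in their exact-arithmetic analysis.

### 2.2. Two known estimates

**Theorem 2.1** (Bollen). *If $424\varepsilon(C_1+2C_2+8)\kappa^2\le1$, then iscg, and hence cg, satisfies for $0\le k\le i$*

$$E_i\le8\exp\Big(-\frac{i-k}{2\kappa}\Big)E_k,\qquad\|a_ip_i\|_A^2\le2(E_i-E_{i+1})+C\theta E_i.\tag{2.1}$$

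The first inequality is [2, Theorem 4.5], with its parameter equal to $1/2$, applied from step $k$ on. The second combines formulas (3.2), (3.5), (3.14) and (3.28) of [2].

## 3. Round-off error analysis of one step

### 3.1. Introduction

We look for local relations that survive round-off. In exact arithmetic, cg and hs satisfy the following definition with $\vartheta=0$.

**Definition 3.1.** The first $k$ steps of a run are *$\vartheta$-regular* if for $0\le i<k$ we have $r_i\ne0$, $\alpha_i>0$ and

- (R1) $e_{i+1}=e_i-\alpha_iz_i+d_i$, with $\|d_i\|\le\vartheta\ell_i$;
- (R2) $z_i=(1-\alpha_{i-1})z_{i-1}+y_i+g_i$, with $\|g_i\|\le\vartheta(\ell_i+\ell_{i-1}+\ell_{i-2})$;
- (R3) $|(z_i,y_i)-h_i|\le\vartheta h_i$.

For $\theta\le c$ the model gives $\|q_i\|\le(1+\theta)\|p_i\|_A$ and

$$\delta_i=(p_i,q_i)+O(\xi\|p_i\|\|q_i\|)=\|p_i\|_A^2+O(\xi\|p_i\|^2)=(1+O(\theta))\|p_i\|_A^2,\tag{3.1}$$

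$$r_{i+1}=r_i-a_iq_i+O(\varepsilon(\|r_i\|+\|a_iq_i\|)),\tag{3.2}$$

$$r_{i+1}=r_i-a_iAp_i+f_i,\qquad\|f_i\|\le C\eta(\Delta_i+\|r_i\|),\tag{3.3}$$

$$p_{i+1}=r_{i+1}+b_ip_i+O(\varepsilon(\|r_{i+1}\|+\|b_ip_i\|)).\tag{3.4}$$

### 3.2. The computation of $r_{i+1}$

**Lemma 3.2.** *Consider cg or hs. Let $\theta\le\sigma\le c$, $r_i\ne0$ and*

$$|\pi_i-1|\le\sigma,\qquad\|p_i\|_A\le3\|r_i\|,\qquad\xi\|e_i\|\|u_i\|\le\sigma.\tag{H}$$

*Then $\|r_i\|\le2\|p_i\|$, $1/10\le a_i\le8\kappa$, and*

$$\|r_i\|+\|r_{i+1}\|+\|a_iq_i\|\le C\sqrt{w_i},\qquad w_i/2\le\Delta_i^2\le2\kappa w_i,\qquad\alpha_iE_i=(1+O(\sigma))w_i.$$

*In particular $\ell_i=(1+O(\sigma))\Delta_i$, $\|r_i\|+\|r_{i+1}\|\le C\ell_i$, $\alpha_i\ge c/\kappa$ and $\alpha_ih_i\ge cE_i$. Moreover (R1) and (R3) hold with $\vartheta=C\sigma$.*

*Proof.* The first inequality follows from $(r_i,p_i)\ge\rho_i/2$. Since $\|p_i\|\le3\sqrt\kappa\|r_i\|$, both formulas for $a_i$ give $a_i\delta_i=(1+O(\sigma))\rho_i$. By (3.1),

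$$a_i\|p_i\|_A^2=(1+O(\sigma))\rho_i,\qquad\|a_ip_i\|_A^2=(1+O(\sigma))w_i.$$

With (3.2) this gives the bounds for $a_i$, $\Delta_i$ and the three norms. Hence $\|f_i\|\le C\xi\Delta_i$. Now

$$E_{i+1}=\|e_i-a_ip_i\|_A^2+2(f_i,e_i)-2(f_i,a_ip_i)+(f_i,A^{-1}f_i).$$

The first term is $E_i-(1+O(\sigma))w_i$. The others are $O(\xi w_i\|u_i\|\|e_i\|)$, $O(\theta w_i)$ and $O(\theta^2w_i)$. This proves the formula for $\alpha_iE_i$, and the stated consequences follow from it.

Finally $d_i=(\alpha_iE_i-w_i)u_i+A^{-1}f_i=O(\sigma\Delta_i)$ and $(z_i,y_i)=\pi_ih_i$. □

### 3.3. The computation of $p_{i+1}$ in cg

**Lemma 3.3.** *Consider cg with $\xi\kappa^2\le c$, and let $m$ be the first index with $E_m\le\|\hat x\|^2/\kappa^2$. The first $m$ steps are $C\xi\kappa^2$-regular, and $\Delta_i+\|r_i\|\le C\ell_i$ for $i<m$.*

*Proof.* Put $R_i=\|r_i\|+\|r_{i+1}\|$. By (3.2), $\|a_iq_i\|\le2R_i$. The coefficients satisfy

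$$a_i\delta_i=(r_i,p_i)+O(\xi\|r_i\|\|p_i\|),\qquad b_i\delta_i=-(r_{i+1},q_i)+O(\xi\|r_{i+1}\|\|q_i\|).\tag{3.5}$$

The second relation gives $\|b_ip_i\|_A\le(1+C\theta)\|r_{i+1}\|$. Hence, by (3.4),

$$\|p_i\|_A\le3\|r_i\|,\qquad\|p_i\|,\ \|b_{i-1}p_{i-1}\|\le3\sqrt\kappa\|r_i\|.$$

The first relation, with (3.1) and (3.2), gives

$$(r_{i+1},p_i)=O(\xi R_i\|p_i\|).\tag{3.6}$$

With $\chi_i=\xi\sqrt\kappa\|r_i\|R_{i-1}$ it follows that

$$b_{i-1}(r_i,p_{i-1})=O(\chi_i),\qquad(r_i,p_i)=\rho_i+O(\chi_i),\qquad a_i\delta_i=\rho_i+O(\chi_i).$$

Let $i<m$. Then $\|r_i\|>\kappa^{-3/2}\|\hat x\|$, while $R_{i-1}\le C\|\hat x\|$ by (2.1). So $\chi_i\le C\xi\kappa^2\rho_i$. Also $\|e_i\|\|u_i\|\le3\kappa^{3/2}$. Thus (H) holds with $\sigma=C\xi\kappa^2$, and by Lemma 3.2 only (R2) remains to be proved.

Put $T_i=\xi\sqrt\kappa\|r_i\|(\ell_{i-1}+\ell_i)$, so that $\xi\rho_i\le\chi_i\le CT_i$. By (3.1), (3.4) and (3.5),

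$$(p_i,Ap_{i-1})=O\big(\xi(\|r_i\|+\|b_{i-1}p_{i-1}\|)\|p_{i-1}\|\big)=O(\xi\|p_i\|\|p_{i-1}\|).$$

Therefore

$$b_{i-1}(r_{i+1},p_{i-1})=b_{i-1}(r_i,p_{i-1})-a_ib_{i-1}(p_i,Ap_{i-1})+b_{i-1}(f_i,p_{i-1})=O(T_i).$$

Expressing $r_i$ by (3.4) and using (3.6), we get $(r_{i+1},r_i)=O(T_i)$. Multiply the second relation in (3.5) by $a_i$ and use (3.2):

$$b_i(\rho_i+O(\chi_i))=\rho_{i+1}(1+O(\xi))+O(T_i),$$

so that

$$b_i-\frac{\rho_{i+1}}{\rho_i}=O\Big(\frac{T_i}{\rho_i}\Big(1+\frac{\rho_{i+1}}{\rho_i}\Big)\Big).$$

We have $g_0=0$ and, for $i+1<m$,

$$g_{i+1}=\frac{E_{i+1}}{\rho_{i+1}}\Big[\Big(b_i-\frac{\rho_{i+1}}{\rho_i}\Big)p_i+O(\varepsilon\sqrt\kappa\|r_{i+1}\|)\Big].$$

Since $E_{i+1}\le\kappa\min(\rho_i,\rho_{i+1})$, it follows that

$$\|g_{i+1}\|\le C\kappa T_i\|p_i\|/\rho_i+C\varepsilon\kappa^{3/2}\|r_{i+1}\|\le C\xi\kappa^2(\ell_{i-1}+\ell_i).\qquad\square$$

### 3.4. The computation of $p_{i+1}$ in hs

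In hs the local orthogonality relations are not restored at each step, so we follow their drift (compare [13]). Put

$$t_i=w_i\|u_i\|^2=\Delta_i^2/w_i,\qquad\psi_i=(p_i-r_i,Au_i).$$

Note that $\pi_0=1$ and $\psi_0=0$.

**Lemma 3.4.** *Consider hs under the assumptions of Lemma 3.2, and let $r_{i+1}\ne0$. Then*

$$u_{i+1}=u_i+r_{i+1}/\rho_{i+1}+\tilde g_{i+1},\qquad\|\tilde g_{i+1}\|\le C\xi(\|u_i\|+1/\|r_{i+1}\|),\tag{3.7}$$

$$(r_{i+1},u_i)=\pi_i-1+O(\xi\sqrt{t_i}),\qquad\pi_{i+1}=\pi_i+O(\xi\sqrt{t_i}),\qquad\psi_{i+1}=\psi_i+O(\xi t_i).\tag{3.8}$$

*Proof.* Formula (3.7) follows from (3.4) and $b_i=(1+O(\xi))\rho_{i+1}/\rho_i$.

By Lemma 3.2, $1/2\le t_i\le2\kappa$, and each of $\|r_i\|$, $\|r_{i+1}\|$, $\|a_iq_i\|$, multiplied by $\|u_i\|$, is $O(\sqrt{t_i})$. So $\|r_{i+1}\|\|\tilde g_{i+1}\|\le C\xi\sqrt{t_i}$. From $a_i\delta_i=(1+O(\xi))\rho_i$ and (3.1),

$$(a_iq_i,u_i)=1+O(\xi\sqrt{t_i}),\qquad w_i\|u_i\|_A^2=1+O(\xi t_i).$$

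With (3.2) and (3.7) this gives the first two relations in (3.8).

Next, $p_{i+1}-r_{i+1}=\rho_{i+1}(u_i+\tilde g_{i+1})$, whence

$$\psi_{i+1}=\rho_{i+1}\|u_i\|_A^2+(r_{i+1},Au_i)+O(\xi t_i),\qquad\psi_i=\rho_i\|u_i\|_A^2-(r_i,Au_i).$$

Multiply by $w_i$, substitute $w_iAu_i=r_i-r_{i+1}+f_i$, and use $\rho_i,\rho_{i+1}\le Cw_i$. Both $w_i\psi_{i+1}$ and $w_i\psi_i$ then equal $(r_i,r_{i+1})+O(\xi w_it_i)$. □

## 4. The length of the path

### 4.1. Introduction

Let the first $k\ge1$ steps be $\vartheta$-regular, with $\vartheta>0$. Divide $\{0,\dots,k-1\}$ into consecutive *stages* $I_0,\dots,I_J$ as follows. Let $\mathcal E_j$ be the value of $E_i$ at the first index of $I_j$. The next stage begins at the first $i$ with $E_i\le\mathcal E_j/8$. Put

$$S_j=\max_{i\in I_j}s_i,\qquad U_j=S_j+\vartheta^{-1}\sum_{i\in I_j}\|g_i\|,\qquad H_j=\sum_{i\in I_j}h_i,\qquad\ell=\sum_{i<k}\ell_i.$$

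On $I_j$ we have $\mathcal E_j/8<E_i\le\mathcal E_j$. Hence

$$\sum_{i\in I_j}\alpha_i\le8,\qquad\sum_{i\in I_j}\ell_i\le8S_j,\qquad U_j\le C(S_j+S_{j-1}+S_{j-2}).\tag{4.1}$$

We shall see that $\sum S_j^2$ is of order at most $\|\hat x\|^2$, and that only $O(N)$ stages contribute appreciably to $\sum S_j$.

### 4.2. Regular steps

**Lemma 4.1.** *If $\vartheta\le c$, then $H_j\le CU_j^2$ and $\sum_jS_j^2\le C\sum_{i<k}h_i$. Moreover, for any vector $e^*$ and any $i\in I_j$,*

$$\frac{s_i^2-(e_i-e^*,z_i)}{E_i}\le C\sum_{l\le j}\frac{U_l}{\mathcal E_l}\Big(\vartheta U_l+\vartheta D_l+U_l\frac{\|e^*\|_A}{\sqrt{\mathcal E_l}}\Big),\tag{4.2}$$

*where $D_l$ is the maximum of $\|e_{i'}-e^*\|$ over $i'\in I_l$.*

*Proof.* By (R3), $\|z_i-y_i\|^2$ differs from $s_i^2-h_i$ by at most $2\vartheta h_i$. In particular it is at most $s_i^2$. So (R2) gives

$$s_i^2=(1-\alpha_{i-1})^2s_{i-1}^2+h_i+\beta_i,\qquad|\beta_i|\le2\vartheta h_i+\|g_i\|(2s_i+\|g_i\|).\tag{4.3}$$

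Summing over $I_j$,

$$\sum_{I_j}(h_i+\beta_i)\le S_j^2+2\sum_{I_j}\alpha_is_i^2\le17S_j^2,\qquad\sum_{I_j}|\beta_i|\le2\vartheta H_j+3\vartheta U_j^2.$$

Hence $H_j\le CU_j^2$ and $\sum_{I_j}|\beta_i|\le C\vartheta U_j^2$.

Since $1-\alpha_{i-1}=E_i/E_{i-1}$, (4.3) also gives $s_i^2=\sum_{i'\le i}(E_i/E_{i'})^2(h_{i'}+\beta_{i'})$. Here $E_i/E_{i'}\le8^{1-(j-l)}$ for $i\in I_j$ and $i'\in I_l$. Therefore

$$\sum_jS_j^2\le C\sum_jH_j+C\vartheta\sum_jS_j^2,$$

which proves the second assertion.

Put $\Gamma_i=s_i^2-(e_i-e^*,z_i)$. From (R1), (R2), (4.3) and $(e_i,y_i)=h_i$ we obtain the identity

$$\Gamma_i=(1-\alpha_{i-1})\big[\Gamma_{i-1}-(d_{i-1},z_{i-1})\big]+\beta_i-(e_i-e^*,g_i)+(e^*,y_i).$$

After division by $E_i$ it telescopes. Now use $|(d_i,z_i)|\le\vartheta\alpha_is_i^2$ and

$$|(e^*,y_i)|=\frac{E_i}{\rho_i}|(e^*,Ae_i)|\le h_i\frac{\|e^*\|_A}{\sqrt{E_i}},$$

and sum stage by stage. This gives (4.2). □

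**Theorem 4.2.** *Let the first $k$ steps be $\vartheta$-regular. If $\vartheta\le c$, then*

$$\ell\le C\sqrt\kappa\,\|\hat x\|_A.$$

*If $\vartheta\sqrt N\le c$, then also*

$$\ell\le C\sqrt N\,\|\hat x\|,\qquad\max_jS_j+\max_{i\le k}\|e_i\|\le C\|\hat x\|.$$

*Proof.*

*Part I: peaks.* Call $j$ a *peak* if $S_l\le2^{|j-l|}S_j$ for all $l$. For any $j$, an index $j^*$ that maximizes $2^{-|j-l|}S_l$ over $l$ is a peak, by the triangle inequality, and $S_j\le2^{-|j-j^*|}S_{j^*}$. Hence

$$\ell\le8\sum_jS_j\le24\sum_{j\text{ peak}}S_j.\tag{4.4}$$

Let $j$ be a peak, and choose $o\in I_j$ with $s_o=S_j$. Since $\|e_{i+1}-e_i\|\le2\ell_i$, we have for $l=j-t$, $t\ge0$,

$$U_l\le C2^tS_j,\qquad D_l\le\|e_o-e^*\|+C2^tS_j,\qquad\mathcal E_l\ge8^t\mathcal E_j.$$

So the sum in (4.2), taken with $i=o$, is geometric. Multiplying by $E_o/S_j$ and absorbing a term $C\vartheta S_j$, we find

$$S_j\le C\|e_o-e^*\|+CS_j\|e^*\|_A/\sqrt{\mathcal E_j}.\tag{4.5}$$

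The choice $e^*=0$ gives $S_j\le C\sqrt{\kappa\mathcal E_j}$. With (4.4) this proves the first assertion.

*Part II: there are at most $CN$ peaks.* Put $\mu_j=\mathcal E_j/S_j^2$. Let $T$ be a positive integer and $0<\gamma<1$. Suppose that $j\le J-T$ is a peak and that $A$ has no eigenvalue in $[\gamma^2\mu_j,\gamma^{-2}\mu_j]$.

Let $P$ be the spectral projector for the eigenvalues below this interval, and take $e^*=Pe_o$. Then

$$\|e_o-e^*\|\le\gamma\mu_j^{-1/2}\|e_o\|_A\le\gamma S_j.$$

If $i$ is the first index of $I_{j+T}$, then $\|e_o-e_i\|\le16\cdot2^TS_j$, because $j$ is a peak. Therefore

$$\|e^*\|_A\le\|P(e_o-e_i)\|_A+\|e_i\|_A\le(16\cdot2^T\gamma+8^{-T/2})\sqrt{\mathcal E_j}.$$

Now (4.5) gives $1\le C(2^T\gamma+8^{-T/2})$. This is false for suitable absolute constants $T$ and $\gamma$. Thus for every peak $j\le J-T$, the number $\mu_j$ lies within a factor $\gamma^{-2}$ of an eigenvalue.

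If $j$ and $j+t$ are both peaks and $t>0$, then $\mu_{j+t}/\mu_j\le8^{-t}4^t=2^{-t}$. So each of the $N$ octaves accounts for at most $C$ peaks, and there are at most $CN$ peaks in all. By (4.4), the Cauchy–Schwarz inequality and Lemma 4.1,

$$\ell\le C\sqrt N\Big(\sum_{i<k}h_i\Big)^{1/2}.\tag{4.6}$$

*Part III: the sum of the $h_i$.* Put $v_i=e_i-z_i$ for $i\ge0$ and, exceptionally, $v_{-1}=\hat x$. By (R1)–(R3),

$$v_i+y_i=v_{i-1}+d_{i-1}-g_i,\qquad|(v_i,y_i)|\le\vartheta h_i.$$

Hence $\|v_i\|^2+h_i/2\le(\|v_{i-1}\|+\|d_{i-1}\|+\|g_i\|)^2$, and by induction

$$\Big(\|v_i\|^2+\tfrac12\sum_{i'\le i}h_{i'}\Big)^{1/2}\le\|\hat x\|+4\vartheta\ell.\tag{4.7}$$

With (4.6) this gives $\ell\le C\sqrt N(\|\hat x\|+\vartheta\ell)$. If $\vartheta\sqrt N\le c$, then $\ell\le C\sqrt N\|\hat x\|$, and the right-hand side of (4.7) is at most $C\|\hat x\|$.

Lemma 4.1 now bounds $S_j$. Finally $\|e_i\|\le\|v_i\|+s_i$ for $i<k$, and $\|e_k\|\le\|e_{k-1}\|+2s_{k-1}$. □

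### 4.3. The path of iscg and cg

**Theorem 4.3.** *Let $\xi\kappa^2\le c$. For iscg and every $k$,*

$$\sum_{i\ge k}(\Delta_i+\|r_i\|)\le C\kappa\sqrt{E_k}.\tag{4.8}$$

*For cg we have $\Lambda_\infty\le C\sqrt\kappa\|\hat x\|_A$. If $\xi\kappa^2\sqrt N\le c$, then cg also satisfies $\Lambda_\infty\le C\sqrt N\|\hat x\|$ and $\sup_i\|e_i\|\le C\|\hat x\|$.*

*Proof.* The sum of the $\|r_i\|\le\sqrt{E_i}$ is bounded by means of (2.1). For the $\Delta_i$, divide the indices $i\ge k$ into blocks of $\lceil\kappa\rceil$. On a block that starts at $k'$, (2.1) and $\theta\kappa\le c$ give $\sum\|a_ip_i\|_A^2\le CE_{k'}$. Hence $\sum\Delta_i\le C\kappa\sqrt{E_{k'}}$ on that block. Summation over the blocks, again with (2.1), proves (4.8).

For cg apply Lemma 3.3 and Theorem 4.2 to the first $m$ steps. By (4.8) the remaining steps contribute at most $C\|\hat x\|\le C\sqrt\kappa\|\hat x\|_A$. By (2.1), $\|e_i\|^2\le8\kappa E_m\le8\|\hat x\|^2$ for $i\ge m$. □

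### 4.4. The path of hs

**Theorem 4.4.** *Consider hs. Let $\xi/\kappa\le\tau\le1$, $L=1+\log(1/\tau)$ and $\theta(L+\sqrt N)\le c$. Suppose that for every $i<k$ we have $r_i\ne0$ and*

$$\kappa E_i>\tau^2\|\hat x\|^2\qquad\text{or}\qquad\tau\|\hat x\|\|p_i\|\le2\kappa\rho_i.\tag{4.9}$$

*Then the first $k$ steps are well defined, and*

$$\Lambda_k\le C\min(\sqrt N\|\hat x\|,\sqrt\kappa\|\hat x\|_A),\qquad\max_{i\le k}\|e_i\|\le C\|\hat x\|,$$

$$k\le C\sqrt\kappa\,\min(L,\ n\log(2\kappa)).$$

*If $r_k\ne0$, then also $\sqrt{E_k}\|u_k\|\le C\sqrt\kappa$.*

*Proof.*

*Part I: regularity.* Put $\sigma=C_0(\theta+\xi\kappa^{3/4}L)$, with a large absolute constant $C_0$. We have $\kappa\le1/\xi$ and $L+\sqrt N\le C\log(1/\xi)$. So

$$\sigma(L+\sqrt N)\le C_0\big(c+C\xi^{1/4}\log^2(1/\xi)\big),$$

which is as small as we please if $c$ is chosen after $C_0$. The constants below do not depend on $C_0$.

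We show by induction on $k$ that (H) holds for all $i\le k$ with $r_i\ne0$. It holds for $i=0$. Assume it for $i<k$.

For $1\le i<k$ we have $1/\|r_i\|\le2\|u_i\|$, so (3.7) gives $\|u_{i-1}\|\le C\|u_i\|$. Hence

$$\|g_i\|=E_i\|\tilde g_i\|\le C\xi s_i\le C\theta\ell_i.$$

With Lemma 3.2, the first $k$ steps are therefore $\vartheta$-regular for $\vartheta=C\sigma$, and $U_j\le9S_j$. Theorem 4.2 gives the bounds for $\Lambda_k$ and $\|e_i\|$, as well as $S_j\le C\|\hat x\|$.

Put

$$X=\kappa+\max_{i<k}s_i^2/E_i,\qquad\zeta_j=\kappa\mathcal E_j/\|\hat x\|^2,\qquad\omega_j=\min(1,\ \zeta_j^{-1/2},\ \zeta_j^{1/2}/\tau).$$

Then $S_j/\sqrt{\mathcal E_j}\le C\sqrt X\,\omega_j$. The first entry of the minimum comes from the definition of $X$, and the second from $S_j\le C\|\hat x\|$. The third matters only if $\zeta_j\le\tau^2$, and then it comes from the second alternative in (4.9). Since $\zeta_{j+1}\le\zeta_j/8$, we have $\sum\omega_j\le CL$.

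Apply (4.2) with $e^*=0$, so that $D_l^2\le\kappa\mathcal E_l$. As $s_i^2\le\|e_i\|^2+2\Gamma_i$, we obtain $X\le2\kappa+C\vartheta LX$. Hence $X\le3\kappa$.

From $\alpha_ih_i\ge cE_i$ we get

$$c|I_j|\sqrt{\mathcal E_j}\le\sum_{I_j}\sqrt{\alpha_ih_i}\le\sqrt{8H_j}\le CS_j.$$

Also $t_i\le C\alpha_is_i^2/E_i$. Consequently

$$|I_j|\le C\sqrt\kappa\,\omega_j,\qquad k\le C\sqrt\kappa L,\qquad\sum_{i<k}t_i\le C\kappa L,\qquad\sum_{i<k}\sqrt{t_i}\le C\kappa^{3/4}L.\tag{4.10}$$

Let $r_k\ne0$. By (3.8) and (4.10),

$$|\pi_k-1|\le C\xi\kappa^{3/4}L\le\sigma,\qquad|\psi_k|\le C\theta L\le1.$$

Thus $\|p_k\|_A^2=(r_k,Ap_k)+\rho_k\psi_k\le\|r_k\|\|p_k\|_A+\rho_k$, so that $\|p_k\|_A\le2\|r_k\|$. By (3.7),

$$\sqrt{E_k}\|u_k\|\le2\sqrt X+2\sqrt\kappa\le C\sqrt\kappa,$$

and therefore $\xi\|e_k\|\|u_k\|\le C\theta\le\sigma$. This proves (H) for $i=k$.

*Part II: the bound for $k$ in terms of $n$.* We may assume $k>n$. Write $O^*(t)$ for a quantity bounded by $C\kappa^Ct$. For $i\le l\le n$, Lemma 3.2 and the monotonicity of $E_i$ show that

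$$a_i,\quad1/a_i,\quad b_{i-1},\quad\|p_i\|/\|r_i\|,\quad\|r_i\|/\|p_i\|,\quad\|b_{i-1}p_{i-1}\|/\|r_i\|,\quad\|r_l\|/\|r_i\|$$

are all $O^*(1)$. By (3.8), $\pi_i-1$ and $\psi_i$ are $O(n\theta)$. Put $\Omega_0=0$ and

$$\Omega_i=\max_{j<i}\frac{|(r_i,p_j)|+|(p_i,Ap_j)|}{\|p_j\|},\qquad B_i=\Omega_i+n\xi\|b\|.$$

For $i<n$ we obtain successively:

- $(r_{i+1},p_j)=O^*(B_i\|p_j\|)$ for $j\le i$. Use (3.3) if $j<i$, and the first relation in (3.8) if $j=i$.
- $(r_{i+1},r_l)=O^*(B_i\|r_l\|)$ for $l\le i$. Express $r_l$ by (3.4).
- $(p_{i+1},Ap_j)=O^*(B_i\|p_j\|)$ for $j<i$. Use (3.4) and $Ap_j=(r_j-r_{j+1}+f_j)/a_j$.
- The same bound for $j=i$, because $(p_{i+1},Au_i)=\psi_{i+1}-(\tilde g_{i+1},Ap_{i+1})=O(n\theta)$.

Thus $B_{i+1}=O^*(B_i)$, and

$$|(r_i,r_l)|\le(C\kappa)^{Cn}\xi\|b\|\|r_l\|\qquad(l<i\le n).$$

The vectors $r_0,\dots,r_n$ are linearly dependent. Gershgorin's theorem, applied to their normalized Gram matrix, gives a pair $l<i$ with $|(r_i,r_l)|\ge\|r_i\|\|r_l\|/n$. For this $i$ we have $\|r_i\|\le(C\kappa)^{Cn}\xi\|b\|$. Consequently

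$$\kappa E_n/\|\hat x\|^2\le(C\kappa)^{Cn}\tau^2.$$

The stages that begin after step $n$ therefore have $\sum\omega_j\le Cn\log(2\kappa)$. The first inequality in (4.10) now gives $k\le n+C\sqrt\kappa\,n\log(2\kappa)$. □

## 5. The accuracy of $x_i$

### 5.1. Introduction

The next lemma separates the errors in the residual recursion from those in the summation of the iterates. The decomposition, and the splitting of the sum at an index $M$, are taken from [2, chapter 5].

**Lemma 5.1.** *Let $\theta\le c$, and let $M\ge0$ be an integer with $M\varepsilon\le1$. Then $r_k-(b-Ax_k)=F_k+AG_k$, where*

$$\|F_k\|\le C\eta\Lambda_k,\qquad\|G_k\|\le2M\varepsilon'Z+2\sum_{M\le i<k}\Delta_i,\qquad Z=\|\hat x\|+\max_{i\le k}\|e_i\|+C\eta\kappa\Lambda_k.$$

*Consequently*

$$\|\hat x-x_k-e_k\|\le\kappa\|F_k\|+\|G_k\|,\qquad\|\hat x-x_k-e_k\|_A\le\sqrt\kappa\|F_k\|+\|G_k\|.$$

*Proof.* Let $\tilde x_k$ be the exact sum of the vectors $fl(a_ip_i)$, $i<k$. Put $F_k=r_k-(b-A\tilde x_k)$ and $G_k=x_k-\tilde x_k$. The bound for $F_k$ follows from (3.3), and it implies $\|\tilde x_i\|\le Z$ for $i\le k$.

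The error in the $i$-th addition is at most $\varepsilon'(Z+\|G_i\|)$, and also at most $2\Delta_i$. Use the first bound for $i<M$, together with $(1+\varepsilon')^M-1\le2M\varepsilon'$, and the second for $i\ge M$. □

### 5.2. Upper bounds

We stop hs at the first index $m$ that satisfies one of the tests

$$\|r_m\|^2\le\xi\|A\|\|x_m\|\|p_m\|,\tag{S1}$$

$$\|r_m\|\le\xi\|b\|.\tag{S2}$$

The tests are meant exactly. A fixed factor on their right-hand sides would only change the constants. The quotient $\|r_m\|^2/\|p_m\|$ in (S1) is used for error estimation in [9].

**Theorem 5.2.** *Consider hs with test (S1) and $\xi\kappa\sqrt N\le c$, or with test (S2) and $\xi\kappa\log(2\kappa)\le c$. The algorithm does not break down, it stops at an index*

$$m\le C\sqrt\kappa\,\min(\log(1/\xi),\ n\log(2\kappa)),$$

*and*

$$\|\hat x-x_m\|\le C(\xi\kappa\sqrt N+\varepsilon'm)\|\hat x\|\le C(\xi\sqrt N+\varepsilon n)\kappa\|\hat x\|,\tag{5.1}$$

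$$\|\hat x-x_m\|_A\le C\big(\xi+\varepsilon'\log(1/\xi)\big)\kappa\|\hat x\|_A.\tag{5.2}$$

*In the case of (S2) we also have*

$$\|b-Ax_m\|\le C(\xi\sqrt N+\varepsilon'm)\|A\|\|x_m\|.\tag{5.3}$$

*With double length accumulation, $\varepsilon'm\le\varepsilon$.*

*Proof.* Take $\tau=\theta$ for (S1) and $\tau=\xi/\kappa$ for (S2). In the first case $L=1+\log(1/\theta)$, and in the second $L=1+\log(1/\theta)+2\log\kappa$. In both cases $\theta(L+\sqrt N)$ is small, as Theorem 4.4 requires.

Suppose that $r_i\ne0$ and (4.9) hold for $i<k$. Then $\varepsilon k\le C\theta L\le1$. Theorem 4.4 and Lemma 5.1, with $M=k$, give

$$\|F_k\|\le C\eta\min(\sqrt N\|\hat x\|,\sqrt\kappa\|\hat x\|_A),\qquad\|G_k\|\le C\varepsilon'k\|\hat x\|.\tag{5.4}$$

In particular $\|\hat x-x_k-e_k\|\le\|\hat x\|/4$ and $\|x_k\|\le C\|\hat x\|$.

Suppose that the test fails at $k$, so that $r_k\ne0$. We check (4.9) for $i=k$.

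- For (S2) we have $E_k\ge\rho_k>\xi^2\|\hat x\|^2/\kappa^2$, which implies the first alternative.
- For (S1), if the first alternative is false, then $\|e_k\|\le\theta\|\hat x\|$ and hence $\|x_k\|\ge\|\hat x\|/2$. The failure of the test then implies the second alternative.

By induction Theorem 4.4 applies until the test is met. This gives the bound for $m$, and (5.4) for $k=m$.

It remains to bound $e_m$, where we may assume $r_m\ne0$. For (S1), the last assertion of Theorem 4.4 gives

$$\sqrt{E_m}\le C\sqrt\kappa\,\rho_m/\|p_m\|\le C\xi\sqrt\kappa\|\hat x\|.$$

For (S2) the same bound follows from $\|r_m\|\le\xi\|\hat x\|$. So $\|e_m\|\le C\theta\|\hat x\|$ and $\|e_m\|_A\le C\theta\|\hat x\|_A$, and in particular $\|x_m\|\ge\|\hat x\|/2$.

Now (5.1)–(5.3) follow from Lemma 5.1 and (5.4), since $m\le Cn\kappa$ and $m\le C\sqrt\kappa\log(1/\xi)$. □

Since $N\le n$, the case (S1) of (5.1) is forward stability as defined in section 1.1.

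**Theorem 5.3.** *Let $\xi\kappa^2\le c$. Then*

$$\limsup_{i\to\infty}\frac{\|\hat x-x_i\|_A}{\|\hat x\|_A}\le C\varepsilon'\kappa^{3/2}\log(1/\varepsilon)+\begin{cases}C\eta\kappa^{3/2}&\text{for iscg},\\ C\eta\kappa&\text{for cg}.\end{cases}$$

*If $\xi\kappa^2\sqrt N\le c$, then cg also satisfies*

$$\limsup_{i\to\infty}\|\hat x-x_i\|\le C\big(\eta\sqrt N+\varepsilon'\log(1/\varepsilon)\big)\kappa\|\hat x\|,$$

$$\limsup_{i\to\infty}\|b-Ax_i\|\le C\big(\eta\sqrt N+\varepsilon'\kappa\log(1/\varepsilon)\big)\|A\|\|\hat x\|.$$

*Proof.* Take $M=\lceil C\kappa\log(1/\varepsilon)\rceil$ in Lemma 5.1. Then $M\varepsilon\le1$, because $\kappa\le\varepsilon^{-1/2}$ and $\varepsilon\le c$. By (2.1) and (4.8), $\sum_{i\ge M}\Delta_i\le\varepsilon\|\hat x\|_A$.

Theorem 4.3 bounds $\Lambda_\infty$; for iscg use (4.8) with $k=0$. With (2.1) it gives $Z\le C\sqrt\kappa\|\hat x\|_A$ in all cases, and $Z\le C\|\hat x\|$ under the last hypothesis. Since $e_k\to0$, Lemma 5.1 yields the assertions. □

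### 5.3. Lower bounds

**Theorem 5.4.** *Fix $C_1>0$ and $C_2$.*

*(a) Let $n\ge2$, $\kappa\ge9$ and $\nu=\min(n-1,\,1+\lfloor\log_2(\kappa/9)\rfloor)$. There is a system of order $n$ and condition number $\kappa$ with the following property. For all sufficiently small $\varepsilon$, both cg and hs have a run that meets neither test before step $\nu$ and satisfies, for $k\ge\nu$,*

$$\|b-Ax_k-r_k\|\ge\tfrac14\varepsilon C_1\sqrt\nu\,\|A\|\|\hat x\|,\qquad\|\hat x-x_k-e_k\|\ge\tfrac14\varepsilon C_1\kappa\sqrt\nu\,\|\hat x\|.$$

*(b) Let $\kappa>3$. There are a system of order 3 with condition number $\kappa$ and a direction $p_0$ such that, for all sufficiently small $\varepsilon$, iscg has a run whose limiting relative errors in both norms are at least $c\,\varepsilon C_1\kappa^{3/2}$.*

*Proof.* Let $v$ be a unit eigenvector for the smallest eigenvalue. Take

$$q_i=Ap_i+\varepsilon C_1\|A\|\|p_i\|v,$$

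and perform all other operations exactly. In both examples below $(r_0,p_0)=\rho_0$. By induction $(r_{i+1},p_i)=0$ and $(r_{i+1},p_{i+1})=\rho_{i+1}$. Hence $a_i>0$ as long as $r_i\ne0$, provided that $\varepsilon C_1\kappa<1$. It follows that

$$b-Ax_k-r_k=\varepsilon C_1\|A\|\Big(\sum_{i<k}\Delta_i\Big)v,\qquad\hat x-x_k-e_k=\varepsilon C_1\kappa\Big(\sum_{i<k}\Delta_i\Big)v.\tag{5.5}$$

As $\varepsilon\to0$, any fixed number of steps before exact termination converges to the exact steps. So it suffices to find long paths in exact arithmetic.

(a) Let $W$ be lower bidiagonal of order $\nu$, with diagonal entries $1$ and subdiagonal entries $-1/2$. Put

$$A_\nu=W\operatorname{diag}(1,2^{-1},\dots,2^{1-\nu})W^T.$$

Since $\|W\|\le3/2$ and $\|W^{-1}\|\le2$, its condition number is at most $9\cdot2^{\nu-1}\le\kappa$. Let $A$ be the direct sum of $A_\nu$ and $(\|A_\nu\|/\kappa)I_{n-\nu}$.

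Denote the coordinate vectors by $\mathbf 1_0,\mathbf 1_1,\dots$, and take $b=\mathbf 1_0$. Substitution shows that the exact algorithm has, for $i<\nu$,

$$r_i=2^{-i}\mathbf 1_i,\qquad p_i=2^{-i}W^{-T}\mathbf 1_i,\qquad a_i=2^i,$$

and $r_\nu=0$. Thus $\Delta_i\ge1$, while $\|\hat x\|=\|W^{-T}\sum_{i<\nu}\mathbf 1_i\|\le2\sqrt\nu$. The length of the path is at least $\frac12\sqrt\nu\|\hat x\|$.

(b) Take

$$A=\operatorname{diag}(\kappa^{-1},\kappa^{-1},1),\qquad b=(1,0,1)^T,\qquad p_0=\tfrac12(3,\sqrt{\kappa-3},1)^T.$$

Then $(r_0,p_0)=\rho_0$ and $(r_0,Ap_0)=(p_0,Ap_0)$. In exact arithmetic these two relations persist for all $i$. They give $(r_{i+1},r_i)=0$ and $b_i=\rho_{i+1}/\rho_i$.

So $u_{i+1}=u_i+r_{i+1}/\rho_{i+1}$, with orthogonal terms, and $\|u_i\|$ increases. Since $a_ip_i=(E_i-E_{i+1})u_i$ and $E_i\to0$, the length of the path is at least

$$E_0\|u_0\|=\tfrac14(\kappa+1)\sqrt{\kappa+7}.$$

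Finally $\|\hat x\|\le\kappa+1$, $\|\hat x\|_A=\sqrt{\kappa+1}$ and $\|v\|_A=\kappa^{-1/2}$. In the perturbed run $e_k\to0$ by (2.1), so (5.5) proves the claim. □

**Remark 5.5.** In (a) we have $N\le C\nu$. So the factor $\sqrt N$ in (5.4) and in Theorem 5.3 has the right order. The choice $b=v$ in (5.5) gives a limiting natural relative error of at least $\varepsilon C_1\kappa/2$ for cg and small $\varepsilon$. By (b), an arbitrary first direction can destroy forward stability.

We now show that the term $\varepsilon'm$ in (5.3) cannot be replaced by $\varepsilon'$ times a polynomial in $n$. The construction reverses Greenbaum's comparison [4] of a perturbed run with an exact run for clustered eigenvalues. That polynomials must have high degree to be small on geometrically spaced clusters was shown by Musco, Musco and Sidford [10]. We prove the version that we need.

**Theorem 5.6.** *Let $C_1\ge1$, and use ordinary accumulation. For infinitely many $n$ there are a system of order $n$ with $\kappa=4^{(n-1)/3}$ and a run with $\varepsilon=\kappa^{-6}$, common to cg and hs, that ends with a zero recursive residual and in which every iterate satisfies*

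$$\|b-Ax_i\|\ge2^{c\sqrt n}\,\varepsilon\,\|A\|\|x_i\|.$$

*Proof.* Let $\nu$ be a large perfect square, and put $n=3\nu+1$, $\kappa=4^\nu$, $\varepsilon=2^{-12\nu}$.

*Part I: a slow exact run.* For $0\le j<\nu$ put

$$\lambda_j=4^{j-\nu},\qquad m_j=2^{\lfloor j/(9\sqrt\nu)\rfloor}.$$

Cluster $j$ consists of the nodes $\lambda_j+\varepsilon l/m_j$, $0\le l<m_j$. Cluster $\nu$ is the single node $1$. The total number $K$ of nodes satisfies $2^{c\sqrt n}\le K\le\kappa$.

For a node $t$, the Lagrange basis polynomial has modulus $\mathcal L_t=\prod_{s\ne t}s/|s-t|$ at zero. Let $t$ lie in cluster $j<\nu$.

- A factor from the same cluster is at most $m_j/\varepsilon\le2^{14\nu}$.
- A factor from cluster $j-d$ is at most $2^{-d}$.
- A factor from cluster $j+d$ is at most $1+2\cdot4^{-d}$, and there are at most $2^dm_j$ of them.

Hence

$$\log_2\mathcal L_t\le14\nu(m_j-1)+3m_j-\sum_{d=1}^jd\,m_{j-d}.$$

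If $j<9\sqrt\nu$, then $m_j=1$ and this is at most $3$. Otherwise $m_{j-d}\ge m_j/2$ for $d\le9\sqrt\nu$, so the sum is at least $81\nu m_j/4$ and the bound is negative. Also $\mathcal L_1\le1$. Thus $\mathcal L_t\le8$ for all nodes.

Let $A'$ be the diagonal matrix of the nodes. Let $b'$ have component $1$ at the node $1$, and $\kappa^{-3}$ at every other node. We mark by a prime the quantities of exact conjugate gradients for $A',b'$.

We have $r_K'=0$. For $i<K$, $r_i'=Q(A')b'$ with $Q(0)=1$ and $\deg Q<K$. By Lagrange interpolation, $|Q|\ge1/(8K)$ at some node. Since $a_i'\ge1$ and $\|p_i'\|\ge\|r_i'\|$,

$$\Delta_i'\ge\|r_i'\|\ge\kappa^{-4}/8\qquad(i<K).\tag{5.6}$$

The components of $b'$ at the nodes other than $1$ form a vector of norm at most $\kappa^{-2}$. Therefore $E_0'\le2$. Comparison with the step length $1$ gives $E_1'\le\kappa^{-3}$. So

$$\|r_i'\|\le\kappa^{-3/2}\quad(i\ge1),\qquad\sum_{i<K}\Delta_i'\le K\sqrt{2\kappa}\le2\kappa^{3/2}.\tag{5.7}$$

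*Part II: the same run in dimension $n$.* Let $A$ have the simple eigenvalue $1$, with eigenvector $v=n^{-1/2}(1,\dots,1)^T$, and the eigenvalues $\lambda_j$, $0\le j<\nu$, with three-dimensional eigenspaces $V_j$. A superscript $(j)$ denotes the component in $V_j$ or in cluster $j$. Choose $b$ with $(b,v)=1$ and $\|b^{(j)}\|=\|b'^{(j)}\|$.

Suppose that for each $j<\nu$ the pairs $(r_i^{(j)},p_i^{(j)})$ and $(r_i'^{(j)},p_i'^{(j)})$ have the same Gram matrix. Suppose also that the components of $r_i,p_i$ along $v$ equal those of $r_i',p_i'$ at the node $1$. Both statements hold for $i=0$.

Then there is a linear isometry $\Phi_j$ from the span of $r_i'^{(j)},p_i'^{(j)},A'p_i'^{(j)}$ into $V_j$ that maps the first pair of vectors to $r_i^{(j)},p_i^{(j)}$. Define $q_i$ by

$$q_i^{(j)}=\Phi_jA'p_i'^{(j)},\qquad(q_i,v)=(p_i,v).$$

Since each cluster has width at most $\varepsilon$, we have $\|q_i-Ap_i\|\le\varepsilon\|p_i\|$. So $q_i$ is a permitted value of $fl(Ap_i)$.

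Compute the coefficients, $r_{i+1}$ and $p_{i+1}$ exactly. All inner products in this step agree with the primed ones. Hence cg and hs both produce $a_i'$ and $b_i'$, and the two statements hold for $i+1$. It follows that $r_K=0$ and that (5.6) and (5.7) hold without primes.

For the exact sums $\tilde x_i=\sum_{l<i}a_lp_l$ we have

$$b-A\tilde x_i-r_i=\sum_{l<i}a_l(q_l-Ap_l).\tag{5.8}$$

This vector is orthogonal to $v$ and has norm at most $2\varepsilon\kappa^{3/2}$. With (5.7) and $\|b-v\|\le\kappa^{-2}$, it follows that $\|\tilde x_i-v\|\le3\kappa^{-1/2}$ for $1\le i\le K$.

*Part III: the summation.* By (5.6), each increment $a_ip_i$, $i<K$, has a component of modulus at least $\varepsilon$. In forming $x_{i+1}$, commit the error $+\varepsilon/(4\sqrt n)$ in that component and no other error.

These errors total at most $K\varepsilon$. So for large $n$ all components of $x_{i+1}$ exceed $1/(2\sqrt n)$, and the errors are permitted. They do not affect $r_i$ or $p_i$. By (5.8),

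$$(v,b-Ax_K)=-\frac{K\varepsilon}{4n}.$$

For $i<K$, (5.6) and (5.8) give

$$\|b-Ax_i\|\ge\kappa^{-4}/8-2\varepsilon\kappa^{3/2}-K\varepsilon\ge K\varepsilon.$$

Since $\|x_i\|\le2$, every iterate has backward error at least $K\varepsilon/(8n)$. This exceeds $2^{c\sqrt n}\varepsilon$ for large $n$. □

If $C_1$ and $C_2$ are polynomially bounded and $n$ is large, this example satisfies the hypotheses of Theorems 5.2 and 5.3, and also the hypothesis of (1.1).

## 6. Final comments

### 6.1. Comparison with earlier results

Woźniakowski [15] obtained a relative error of order $\varepsilon\kappa^{3/2}$ for a different class of conjugate gradient algorithms, which use true residuals. He reached forward stability by adding iterative refinement. Theorem 5.2 needs no refinement and concerns the usual recursions.

Greenbaum [5] bounds the difference between the true and the recursive residual after $k$ steps by a quantity of order $k\eta\|A\|\max_{j\le k}\|x_j\|$. Bake, Carson and Ma [1] prove, under a condition on the iteration count, that some iterate $k$ has backward error $O(n^{3/2}k^2\varepsilon)$. They also treat preconditioning. Under our hypotheses, (5.4) replaces the factor $k$ in front of $\eta$ by the sharp factor $\sqrt N$. The number of steps remains only in the summation error, where Theorem 5.6 shows that no polynomial in $n$ can replace it. Protecting that summation is an old practical idea; see the group updates of Sleijpen and van der Vorst [12].

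Epperly, Greenbaum and Nakatsukasa [3] prove backward stability for a well-preconditioned Lanczos solver with iterative refinement. They observe experimentally that preconditioned conjugate gradients without refinement is not backward stable. Sinha [11] gives a precision that suffices for a prescribed backward error within $n$ steps.

Step counts of order $\sqrt\kappa$ under round-off go back to Greenbaum [4]; see also [10]. The count in Theorem 4.4 serves here only to control the summation error.

Theorem 4.2 has a counterpart for exact gradient descent on quadratics, due to Gupta, Balakrishnan and Ramdas [6], with factors of order $\sqrt n$ and $\sqrt{\log\kappa}$. Gradient descent has explicit formulas for its iterates, which are not available here. The selection of peaks in our proof adapts the frequency envelopes of harmonic analysis [14].

### 6.2. Restrictions

We have not evaluated the absolute constants. In particular, the hypothesis $\xi\kappa^2\le c$ of Theorem 5.3 agrees with that of (1.1) only up to such a constant.

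For hs we make no statement about steps after the stopping test is met. For cg with ordinary accumulation, our bounds keep the factor $\log(1/\varepsilon)$, so we have not proved that variant forward stable in the strict sense of section 1.1. Preconditioning is not covered.

The lower bounds use errors that the standard model permits. They show that no analysis within this model can do better. We do not claim that a particular machine commits these errors.
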